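# ON THE COMPARISON OF SPECTRAL TRANSFORMATIONS IN THE LANCZOS AND THE BLOCK-LANCZOS METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lanczos method for a self-adjoint operator $A$ is compared with the same method for $f(A)$, with the same initial vector and number of steps, in exact arithmetic. If $f$ is continuous, strictly increasing and convex, then no approximation to one of the largest eigenvalues becomes worse. The same holds for every principal angle between the Krylov subspace and a dominant invariant subspace, and for the first approximate eigenvector. For a matrix $A$ of order at least 3 with simple eigenvalues, we determine all symmetric matrices whose Krylov subspaces always give Ritz values of $A$ at least as large as its own do. They are the matrices $f(A)$ with $f$ one-to-one and $|f(x)-f(y)|/|x-y|$ nondecreasing in each variable.

The block method behaves differently. With $r\ge2$ initial vectors and at least $2r+1$ eigenvalues, all simple, the only one-to-one transformations with this property are the affine maps and certain shifted inversions. A convex transformation can delay the block method by arbitrarily many steps.

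## 1. Introduction

Let $\lambda_1>\lambda_2>\cdots$ be the largest eigenvalues of a self-adjoint operator $A$, let $\phi_1,\phi_2,\dots$ be associated eigenvectors, and let $E_n$ be the subspace spanned by $x_0,Ax_0,\dots,A^{n-1}x_0$. Saad [11, Theorems 1 and 5] bounded the angle $\theta(\phi_i,E_n)$, for the Lanczos method and for blocks of $r$ vectors. The spectrum enters his bounds only through the numbers

$$\gamma_i=1+2\,\frac{\lambda_i-\lambda_{i+r}}{\lambda_{i+r}-\lambda_{\inf}},\qquad K_i=\prod_{j<i}\frac{\lambda_j-\lambda_{\inf}}{\lambda_j-\lambda_i}.$$

Suppose that $A$ is replaced by $f(A)$, with $f$ increasing and convex. The eigenvectors are unchanged, no $\gamma_i$ decreases and no $K_i$ increases. Thus these bounds all improve together, for every $i$ and every block size. We ask whether the *actual errors* improve as well, and, more generally, which operators are always at least as good as $A$ for computing the top of the spectrum of $A$.

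Transforming the spectrum is a familiar device [5]. It is usually justified by comparing upper bounds, such as those of [6], [7], [9], [11]. Kuijlaars [8] described which eigenvalues are found in the limit of large matrices, and Beckermann, Güttel and Vandebril [1] did so for rational Krylov subspaces. Neither worst-case bounds nor limit theorems order two given runs at a given step.

The closest exact comparisons known to us come from other subjects.

- A. Markov's theorem [10], [12, §6.12] moves all zeros of an orthogonal polynomial to the right when the weight is multiplied by an increasing function. This changes $x_0$ but not $A$.
- Castillo and Rafaeli [3] showed that the zeros increase with the position of a single mass point lying outside the rest of the support.
- The eigenvalue form of Jensen's inequality (see Bourin [2]) compares $A$ and $f(A)$ on one fixed subspace. Here the subspace itself changes.
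- The ordering of measures by convex transformations is due to van Zwet [13], who used it to compare skewness.

We have not found the comparisons below in the literature.

In §2 we prove the basic inequality for the single vector method, derive its consequences for eigenvalues and eigenvectors, and show that its hypothesis is necessary. The block method is treated in §3, and small examples are given in §4.

## 2. The Lanczos method, comparison of two processes

### 2.1. Notation

Let $A$ be a bounded self-adjoint operator on a real Hilbert space, with spectrum $\Sigma$, and let $I$ be the smallest interval containing $\Sigma$. Functions of $A$ are real, bounded and Borel. We write $\mathbf P_k$ for the polynomials of degree at most $k$, and $\mathcal K_n(B,x)$ for the span of $x,Bx,\dots,B^{n-1}x$. Thus $E_n=\mathcal K_n(A,x_0)$, where $x_0\ne0$.

The Ritz values of a self-adjoint operator $C$ in a finite dimensional subspace $F$ are denoted by $\rho_1(C,F)\ge\rho_2(C,F)\ge\cdots$, and we put $\lambda_i^{(n)}=\rho_i(A,E_n)$. By the minimax principle, $\rho_i(C,F)>\kappa$ if and only if $C-\kappa$ is positive definite on some $i$-dimensional subspace of $F$.

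We say that $F'$ *dominates* $F$, and write $F'\succeq F$, if the two subspaces have the same dimension and

$$\rho_i(h(A),F')\ge\rho_i(h(A),F)\qquad\text{for every } i \text{ and every nondecreasing } h.$$

A statement involving $\lambda_k$ presupposes that $\Sigma\cap[\lambda_k,\infty)$ consists of $k$ points $\lambda_1>\dots>\lambda_k$. A statement involving $\phi_k$ or $\Phi_k$ presupposes also that the eigenprojections satisfy $P_ix_0\neq0$ for $i\le k$. We then set $\phi_i=P_ix_0/\|P_ix_0\|$ and $\Phi_k=\operatorname{span}(\phi_1,\dots,\phi_k)$. Principal angles are denoted by $\theta_1\le\theta_2\le\cdots$.

For a function $f$ on $\Sigma$, let $G(x,y)=|f(x)-f(y)|/|x-y|$. We call $f$ *admissible* if it is one-to-one and

$$G(a,b)\le G(a,c)\le G(b,c)\qquad\text{for all } a<b<c \text{ in }\Sigma. \tag{2.1}$$

Equivalently, $f$ is one-to-one and $G$ is nondecreasing in each variable. A strictly increasing function is admissible exactly when it is convex on $\Sigma$. An admissible function need not be monotone: an example is $1/(x-\sigma)$ with $(\lambda_1+\lambda_2)/2\le\sigma<\lambda_1$.

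It costs nothing to let the initial vector change too. In §§2.2 and 2.3, $w$ is a nonvanishing function with $|w|$ nondecreasing on $\Sigma$, and

$$B=f(A),\qquad \tilde x_0=w(A)x_0,\qquad \tilde E_n=\mathcal K_n(B,\tilde x_0).$$

The case of main interest is $w=1$.

### 2.2. The basic inequality

**THEOREM 1.** *If $f$ is admissible, then $\tilde E_n\succeq E_n$ for every $n$ and every $x_0$.*

The proof rests on three lemmas. The first is standard, and is the subspace form of Markov's theorem.

**LEMMA 1.** *For every finite dimensional subspace $F$ we have $w(A)F\succeq F$.*

*Proof of Lemma 1.* The operator $w(A)$ is one-to-one. Fix $h$ and $\kappa$. If $h>\kappa$ on all of $\Sigma$, all the Ritz values concerned exceed $\kappa$. Otherwise let $C=\sup\{w(x)^2: h(x)\le\kappa\}>0$. Then $(h-\kappa)w^2\ge C(h-\kappa)$ on $\Sigma$. Hence, if $h(A)-\kappa$ is positive definite on $F_0\subset F$, it is positive definite on $w(A)F_0$. ∎

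In the next two lemmas $f$ is admissible, $t_1>\dots>t_N$ are points of $\Sigma$, $y_j=f(t_j)$ and $G_{jl}=G(t_j,t_l)$. Note that $G_{jl}$ is nonincreasing in each index. We fix $m$ with $1\le m<N$ and a point $\tau\in(t_{m+1},t_m)$.

**LEMMA 2.** *For every $\xi\in[t_N,\tau]$ there is a polynomial $u$ of degree one such that*

$$|u(y_j)|\ge|t_j-\xi|\quad(j\le m),\qquad |u(y_j)|\le|t_j-\xi|\quad(j>m).$$

*Proof of Lemma 2.* Write $\xi=\delta t_l+(1-\delta)t_{l+1}$ with $l\ge m$ and $0\le\delta\le1$. Put $\eta=\delta y_l+(1-\delta)y_{l+1}$ and $R_l=G_{l,l+1}$. Then $|y_j-\eta|=R_l|t_j-\xi|$ for $j=l$ and $j=l+1$. For $j>l+1$,

$$|y_j-\eta|\le\delta G_{lj}(t_l-t_j)+(1-\delta)G_{l+1,j}(t_{l+1}-t_j)\le R_l(\xi-t_j).$$

Now let $j<l$. We have

$$|y_j-y_{l+1}|=G_{j,l+1}(t_j-t_{l+1})>G_{l,l+1}(t_l-t_{l+1})=|y_l-y_{l+1}|,$$

so $y_j$ does not lie between $y_l$ and $y_{l+1}$. Therefore $y_j-y_l$ and $y_j-y_{l+1}$ have the same sign, and $|y_j-\eta|=R_j(t_j-\xi)$, where

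$$R_j=\delta_jG_{jl}+(1-\delta_j)G_{j,l+1},\qquad \delta_j=\delta\,\frac{t_j-t_l}{t_j-\xi}\in[0,1].$$

The numbers $\delta_j$, $G_{jl}$ and $G_{j,l+1}$ are nonincreasing in $j$, and $G_{jl}\ge G_{j,l+1}\ge R_l$. It follows that $R_1\ge R_2\ge\dots\ge R_l>0$. The polynomial $u(y)=(y-\eta)/R_m$ has the required properties. ∎

**LEMMA 3.** *Let $1\le k\le m$. For every nonzero $\tilde s\in\mathbf P_{k-1}$ there is a nonzero $s\in\mathbf P_{k-1}$ such that*

$$|\tilde s(y_j)|\ge|s(t_j)|\quad(j\le m),\qquad |\tilde s(y_j)|\le|s(t_j)|\quad(j>m).$$

*Proof of Lemma 3.* We adapt the classical extremal property of Chebyshev polynomials [4]. Put $c_j=|\tilde s(y_j)|$. Let $s$ maximize $s(\tau)$ over the compact set of polynomials in $\mathbf P_{k-1}$ with $|s(t_j)|\le c_j$ for $j\le m$.

By linear programming duality, $s(\tau)$ is the minimum of $\sum_{j\le m}c_j|e_j|$ over all coefficients $e_j$ such that $p(\tau)=\sum_{j\le m}e_jp(t_j)$ on $\mathbf P_{k-1}$. This minimum is attained by coefficients supported in a set $S$ of $k$ indices. Necessarily $e_j=L_j(\tau)\ne0$ for $j\in S$, where the $L_j$ are the Lagrange polynomials for the nodes $t_j$, $j\in S$. Thus

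$$\sum_{j\in S}L_j(\tau)s(t_j)=\sum_{j\in S}c_j|L_j(\tau)|,$$

which forces $s(t_j)=c_j\operatorname{sign}L_j(\tau)$ on $S$. Since $\tilde s$ has fewer than $k$ zeros, $s\neq0$. No $L_j$ vanishes on $(-\infty,\tau]$, so

$$s(t_l)=\sum_{j\in S}c_j|L_j(t_l)|\qquad(l>m).$$

Let $\tilde L_j$ be the Lagrange polynomials for the nodes $y_j$, $j\in S$. For $l>m$,

$$|\tilde L_j(y_l)|=|L_j(t_l)|\prod_{i\in S,\ i\ne j}\frac{G_{li}}{G_{ji}}\le|L_j(t_l)|.$$

Hence $|\tilde s(y_l)|\le\sum_{j\in S}c_j|\tilde L_j(y_l)|\le s(t_l)$. ∎

*Proof of Theorem 1.* Since $\tilde E_n=w(A)\mathcal K_n(B,x_0)$, Lemma 1 allows us to take $w=1$. Let $\mu$ be the spectral measure of $A$ and $x_0$. As $f$ is one-to-one, $E_n$ and $\tilde E_n$ have the same dimension.

● *Case of finite support.* Let $\mu$ have masses $\mu_j>0$ at $t_1>\dots>t_N$. If $n\ge N$ the two subspaces coincide, so let $n<N$. Fix $h$ and $i$, and take $\kappa<\rho_i(h(A),E_n)$ different from all the $h(t_j)$. It suffices to show that $\rho_i(h(A),\tilde E_n)>\kappa$.

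The numbers $\nu_j=\mu_j(h(t_j)-\kappa)$ are positive for $j\le m$ and negative for $j>m$, for some $m\ge1$. If $m=N$ there is nothing to prove. Otherwise choose $\tau\in(t_{m+1},t_m)$. The quadratic forms of $h(A)-\kappa$ on $E_n$ and on $\tilde E_n$ are

$$Q(p)=\sum_j\nu_jp(t_j)^2,\qquad \tilde Q(p)=\sum_j\nu_jp(y_j)^2,\qquad p\in\mathbf P_{n-1}.$$

The masses $\nu_j/(t_j-\tau)$ at the points $t_j$ are all positive. Their $n$-point Gauss rule has nodes $\xi_1>\dots>\xi_n$ in $(t_N,t_1)$ and weights $\omega_l>0$. It is exact on $\mathbf P_{2n-1}$, so

$$Q(p)=\sum_{l=1}^n\omega_l(\xi_l-\tau)\,p(\xi_l)^2. \tag{2.2}$$

Let $k$ be the number of nodes greater than $\tau$. By (2.2), $k$ is the largest dimension of a subspace on which $Q$ is positive definite. Hence $k\ge i$. Also $k\le m$, because only $m$ of the $\nu_j$ are positive. With $q(x)=\prod_{l>k}(x-\xi_l)$, formula (2.2) gives $Q(qs)>0$ for every nonzero $s\in\mathbf P_{k-1}$.

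Apply Lemma 2 to each of $\xi_{k+1},\dots,\xi_n$, and let $\tilde q$ be the product of the $n-k$ polynomials obtained. Given a nonzero $\tilde s\in\mathbf P_{k-1}$, take $s$ from Lemma 3. Then $|(\tilde q\tilde s)(y_j)|$ is at least $|(qs)(t_j)|$ when $\nu_j>0$, and at most $|(qs)(t_j)|$ when $\nu_j<0$. Therefore

$$\tilde Q(\tilde q\tilde s)\ge Q(qs)>0 .$$

So $\tilde Q$ is positive definite on the $k$-dimensional subspace $\tilde q\,\mathbf P_{k-1}$ of $\mathbf P_{n-1}$, as required.

● *Case of infinite support.* The Ritz values of $h(A)$ in $E_n$ are the eigenvalues of the pencil

$$\Big[\int h\,x^{a+b}\,d\mu\Big],\quad \Big[\int x^{a+b}\,d\mu\Big],\qquad 0\le a,b<n.$$

Those in $\tilde E_n$ are obtained by writing $f(x)$ for $x$ in the powers. In both pencils the second matrix is positive definite. Choose finitely supported measures on $\Sigma$ along which these finitely many integrals converge to their values for $\mu$. Suitably scaled empirical measures will do, by the law of large numbers. The inequalities of the first case pass to the limit. ∎

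The choice $h(x)=x$ shows that every Ritz value of $A$ is at least as large in $\tilde E_n$ as in $E_n$. Another choice gives the angles.

**COROLLARY 1.** *If $f$ is admissible, then $\theta_i(\Phi_k,\tilde E_n)\le\theta_i(\Phi_k,E_n)$ for all the principal angles. Moreover*

$$\sum_{i=1}^k\sin^2\theta(\phi_i,\tilde E_n)\le\sum_{i=1}^k\sin^2\theta(\phi_i,E_n), \tag{2.3}$$

*and in particular $\theta(\phi_1,\tilde E_n)\le\theta(\phi_1,E_n)$.*

*Proof.* Let $h$ be the indicator function of $[\lambda_k,\infty)$. On vectors of the form $g(A)x_0$, the operator $h(A)$ is the orthogonal projection on $\Phi_k$. Its Ritz values are therefore the squared cosines of the principal angles, possibly followed by zeros. Their sum is $\sum_{i\le k}\cos^2\theta(\phi_i,\cdot)$. ∎

*Remark.* The sum in (2.3) cannot be replaced by its individual terms. For a matrix, the squared cosines of the angles with a full orthonormal set of eigenvectors add up to the dimension of the subspace. If one angle decreases, another must increase. In §4.1 this happens already for $\phi_2$.

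### 2.3. Comparison of the eigenelements

In this subsection $f$ is continuous, strictly increasing and convex on $I$, and $\dim E_n=n$. Put $\beta_i=f(\lambda_i)$ and $\beta_i^{(n)}=\rho_i(B,\tilde E_n)$. The $\beta_i^{(n)}$ are the eigenvalues of the tridiagonal matrix produced by the Lanczos algorithm for $B$, and $f^{-1}(\beta_i^{(n)})$ is the resulting approximation to $\lambda_i$.

**THEOREM 2.** *For $i=1,\dots,n$,*

$$\beta_i^{(n)}\ge f(\lambda_i^{(n)}). \tag{2.4}$$

*Consequently, whenever the eigenvalues concerned exist,*

$$\lambda_i^{(n)}\le f^{-1}(\beta_i^{(n)})\le\lambda_i, \tag{2.5}$$

*and moreover*

$$0\le\frac{\beta_i-\beta_i^{(n)}}{\beta_i-\beta_{i+1}}\le\frac{\lambda_i-\lambda_i^{(n)}}{\lambda_i-\lambda_{i+1}}. \tag{2.6}$$

*Proof.* Let $\ell$ be a nondecreasing affine function with $\ell\le f$ on $\Sigma$. Theorem 1 with $h=f$ gives

$$\beta_i^{(n)}\ge\rho_i(f(A),E_n)\ge\rho_i(\ell(A),E_n)=\ell(\lambda_i^{(n)}).$$

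On $I$, the function $f$ is the supremum of its nondecreasing affine minorants, and (2.4) follows. The inequality $\beta_i^{(n)}\le\beta_i$ is the minimax principle on the cyclic subspace of $\tilde x_0$, where eigenvalues are simple. For (2.6), let $\ell$ interpolate $f$ at $\lambda_i$ and $\lambda_{i+1}$. Then $\ell\le f$ on $\Sigma$, since no point of $\Sigma$ lies strictly between these two. ∎

We turn to the eigenvectors. Let $Y_k$ and $\tilde Y_k$ be spanned by the first $k$ Ritz vectors of $A$ in $E_n$ and of $B$ in $\tilde E_n$, respectively. For a $k$-dimensional subspace $F$ put $D(F)=\prod_{i=1}^k\cos^2\theta_i(\Phi_k,F)$.

**THEOREM 3.** *For $k\le n$ we have $D(\tilde Y_k)\ge D(Y_k)$. In particular, the first Ritz vectors satisfy*

$$\theta(\phi_1,\tilde\phi_1^{(n)})\le\theta(\phi_1,\phi_1^{(n)}).$$

*Proof.* If $E_n$ is invariant under $A$, then $Y_k=\tilde Y_k=\Phi_k$. Otherwise all the $\lambda_j^{(n)}$ are interior to $I$. Set

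$$q(x)=\prod_{j>k}(x-\lambda_j^{(n)}),\qquad \hat q(y)=\prod_{j>k}\big(y-f(\lambda_j^{(n)})\big),\qquad \tilde q(y)=\prod_{j>k}(y-\beta_j^{(n)}),$$

and let $Z(u)=\mathcal K_k(B,u(B)\tilde x_0)$. The Ritz vector for $\lambda_i^{(n)}$ is a multiple of $\prod_{j\ne i}(A-\lambda_j^{(n)})x_0$; see [11, Lemma 2]. Hence $Y_k=\mathcal K_k(A,q(A)x_0)$, and likewise $\tilde Y_k=Z(\tilde q)$.

1. We first show that $D(Z(\hat q))\ge D(Y_k)$. We have $\hat q(f(x))=w_1(x)q(x)$, where $w_1$ is the product over $j>k$ of the divided differences $f[x,\lambda_j^{(n)}]$. At coinciding arguments we take the right derivative. By convexity, $w_1$ is positive, bounded and nondecreasing. The claim is now Corollary 1, applied to $k$ steps from the initial vector $q(A)x_0$ with the multiplier $ww_1$.

2. It remains to show that $D(Z(\tilde q))\ge D(Z(\hat q))$. Let $u$ be $\hat q$ or $\tilde q$, and let $M(u)$ be the Gram matrix of the vectors $B^au(B)\tilde x_0$, $0\le a<k$. With $V$ denoting the Vandermonde determinant,

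$$D(Z(u))=\frac{V(\beta_1,\dots,\beta_k)^2\prod_{i\le k}(\tilde x_0,\phi_i)^2u(\beta_i)^2}{\det M(u)}.$$

The entries of $M(u)$ are integrals of polynomials of degree at most $2n-2$ against the spectral measure of $B$ and $\tilde x_0$. They are given exactly by the Gauss rule with nodes $\beta_l^{(n)}$ and weights $\omega_l>0$. Dropping the positive semidefinite terms with $l>k$, we get

$$\det M(u)\ge V(\beta_1^{(n)},\dots,\beta_k^{(n)})^2\prod_{i\le k}\omega_i\,u(\beta_i^{(n)})^2,$$

with equality for $u=\tilde q$. Therefore

$$\frac{D(Z(\hat q))}{D(Z(\tilde q))}\le\prod_{i\le k}\prod_{j>k}\left(\frac{g_i(f(\lambda_j^{(n)}))}{g_i(\beta_j^{(n)})}\right)^2,\qquad g_i(\eta)=\frac{\beta_i-\eta}{\beta_i^{(n)}-\eta}.$$

Since $\beta_i\ge\beta_i^{(n)}$, the function $g_i$ is positive and nondecreasing for $\eta<\beta_i^{(n)}$. By (2.4), $f(\lambda_j^{(n)})\le\beta_j^{(n)}<\beta_i^{(n)}$. Every factor is thus at most 1. ∎

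*Remarks.*

1. Two increasing transformations $f$ and $g$ can be compared by applying Theorem 2 to $g(A)$ and $f\circ g^{-1}$. If this composition is convex, $f$ gives approximations at least as good as those of $g$. For smooth functions with positive derivatives the condition is $f''/f'\ge g''/g'$. For example, the approximations $t^{-1}\log\beta_i^{(n)}$ obtained from $e^{tA}$ are nondecreasing in $t>0$, for all $i$ and $n$.

2. For $n=1$ and $w=1$, (2.4) is Jensen's inequality. For general $n$ it says that *every node of a Gauss rule obeys Jensen's inequality*: the $i$th node of the image of a measure under $f$ is at least the image of the $i$th node. For instance, let a probability measure on $[a,b]$ have a positive nonincreasing density and distribution function $F$. Taking $f=F^{-1}$ shows that its Gauss nodes $x_i$ satisfy $F(x_i)\ge u_i$, where the $u_i$ are the Gauss–Legendre nodes on $[0,1]$.

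### 2.4. Sharp a priori bounds

Any explicitly solvable example now yields bounds for a whole class of problems. We use equally spaced eigenvalues. Let $\zeta_1<\dots<\zeta_n$ be the zeros of the polynomial of degree $n<N$ orthogonal for equal masses at $1,\dots,N$.

**COROLLARY 2.** *Let $A$ have order $N$ and eigenvalues $\lambda_1>\dots>\lambda_N$. Suppose that the gaps $\lambda_j-\lambda_{j+1}$ and the positive numbers $|(x_0,\phi_j)|$ are nonincreasing in $j$. Then, for $i\le n<N$,*

$$\lambda_i-\lambda_i^{(n)}\le(\zeta_i-i)(\lambda_i-\lambda_{i+1}),\qquad \sin^2\theta(\phi_1,E_n)\le s_n:=\prod_{m=0}^{n-1}\frac{N-1-m}{N+m}, \tag{2.7}$$

*and $s_n\le e^{-n^2/N}$. If both sequences are nondecreasing instead, the two inequalities (2.7) are reversed. If both are constant, they are equalities.*

*Proof.* Take as a model $\operatorname{diag}(-1,\dots,-N)$ with the initial vector $e=(1,\dots,1)^T$. Its Ritz values are the $-\zeta_i$. The orthonormal polynomials for unit masses at $1,\dots,N$ satisfy [12, §2.8]

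$$p_m(1)^2=(2m+1)\,\frac{(N-1)\cdots(N-m)}{N(N+1)\cdots(N+m)}=s_m-s_{m+1},\qquad s_0=1.$$

So $\sin^2\theta(\phi_1,E_n)=1-\sum_{m<n}p_m(1)^2=s_n$ in the model.

Let $f$ be piecewise linear with $f(-j)=\lambda_j$, and let $w(-j)=(x_0,\phi_j)$. Then (2.6) and Corollary 1 give (2.7). For the reverse inequalities, exchange the two problems. Finally, the $m$th factor of $s_n$ is $(1-x)/(1+x)\le e^{-2x}$ with $x=(2m+1)/(2N-1)$, whence $s_n\le e^{-n^2/N}$. ∎

The constants in (2.7) depend only on $i$, $n$ and $N$. No Ritz value appears on the right-hand side, and no limiting eigenvalue distribution is assumed.

### 2.5. The converse

Condition (2.1) is also necessary, even if we do not assume that the competing matrix commutes with $A$. One step of steepest ascent is enough to test it.

**THEOREM 4.** *Let $A$ and $B$ be symmetric matrices of order $N\ge3$, and let the eigenvalues of $A$ be simple. The following are equivalent.*

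(i) *$\mathcal K_n(B,x_0)\succeq\mathcal K_n(A,x_0)$ for all $n$ and all $x_0\neq0$.*

(ii) *$\rho_1(A,\mathcal K_2(B,x_0))\ge\rho_1(A,\mathcal K_2(A,x_0))$ for all $x_0\ne0$.*

(iii) *$B=f(A)$ with $f$ admissible.*

*Proof.* By Theorem 1, (iii) implies (i), and (i) clearly implies (ii). Assume (ii), and let $\phi_1,\dots,\phi_N$ be orthonormal eigenvectors of $A$.

1. Let $x_0=\phi_1\pm\phi_l$ with $l>1$. The right side of (ii) is $\lambda_1$, so $\mathcal K_2(B,x_0)$ contains $\phi_1$ and equals $\operatorname{span}(\phi_1,\phi_l)$. This plane is therefore invariant under $B$. Intersecting two such planes shows that $\phi_1$ is an eigenvector of $B$, and by symmetry so is each $\phi_l$. Thus $B=f(A)$. If $f(\lambda_i)=f(\lambda_l)$ with $i<l$, then (ii) fails for $x_0=\phi_i+\phi_l$. So $f$ is one-to-one.

2. Take eigenvalues $a<b<c$, and let $x_0$ lie in the span of their eigenvectors, with nonzero coordinates $\alpha_a,\alpha_b,\alpha_c$. Within that span, $\mathcal K_2(A,x_0)$ is the plane with normal

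$$z_x=\Big(\alpha_x\prod_{y\ne x}(x-y)\Big)^{-1},\qquad x,y\in\{a,b,c\}.$$

Likewise $\mathcal K_2(B,x_0)$ has a normal $\tilde z$ with $|\tilde z_x|=|z_x|/g_x$, where $g_x=\prod_{y\ne x}G(x,y)$. The larger Ritz value of $A$ in $z^\perp$ is the zero in $(b,c)$ of the increasing function $t\mapsto\sum_xz_x^2/(x-t)$.

Fix $t\in(b,c)$ and $u,v>0$, and choose the coordinates of $x_0$ so that

$$z_a^2=u(t-a),\qquad z_b^2=v(t-b),\qquad z_c^2=(u+v)(c-t).$$

The larger Ritz value in $z^\perp$ is then $t$. By (ii), $\sum_x\tilde z_x^2/(x-t)\le0$, that is,

$$(u+v)/g_c^2\le u/g_a^2+v/g_b^2 .$$

Letting $u\to0$ gives $G(a,b)\le G(a,c)$. Letting $v\to0$ gives $G(a,b)\le G(b,c)$. Finally, by the triangle inequality,

$$(c-a)G(a,c)\le(b-a)G(a,b)+(c-b)G(b,c)\le(c-a)G(b,c).$$

This proves (2.1). ∎

## 3. The block-Lanczos method

### 3.1. The transformations which are never harmful

For a system $U_0$ of $r$ vectors, let $\mathcal K_n(B,U_0)$ be spanned by $U_0,BU_0,\dots,B^{n-1}U_0$. Convex transformations improve the bounds of [11] for every $r$, so one might expect Theorem 1 to extend to blocks. It does so only in the cases covered by Lemma 1.

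**THEOREM 5.** *Let $r\ge2$. Let $A$ be a symmetric matrix of order $N\ge2r+1$ with simple eigenvalues, and let $f$ be one-to-one on its spectrum. The following are equivalent.*

(i) *$\mathcal K_n(f(A),U_0)\succeq\mathcal K_n(A,U_0)$ for all $n$ and all systems $U_0$ of $r$ independent vectors.*

(ii) *$\rho_i(A,\mathcal K_2(f(A),U_0))\ge\rho_i(A,\mathcal K_2(A,U_0))$ for $i=1,\dots,2r$, whenever both subspaces have dimension $2r$.*

(iii) *On the spectrum, $f$ is affine, or $f(x)=a+b/(x-\sigma)$ with $\sigma\ge(\lambda_1+\lambda_2)/2$ and $\sigma\neq\lambda_1$.*

*Proof.* A nonconstant affine map does not change the subspaces. For $f(x)=a+b/(x-\sigma)$ we have

$$\mathcal K_n(f(A),U_0)=(A-\sigma)^{-(n-1)}\,\mathcal K_n(A,U_0). \tag{3.1}$$

Under (iii), $|x-\sigma|^{-1}$ is nondecreasing on the spectrum, so Lemma 1 gives (i). Clearly (i) implies (ii). Assume (ii).

1. Select five eigenvalues $t_1>\dots>t_5$, with unit eigenvectors $\psi_j$, and put $y_j=f(t_j)$. As the first two vectors of $U_0$ take $\sum\alpha_j\psi_j$ and $\sum\alpha_jv_j\psi_j$, where $\alpha_j\ne0$ and $v\in\mathbb R^5$. As the other $r-2$ vectors take sums of disjoint pairs of the remaining eigenvectors. These contribute the same invariant subspace to both Krylov subspaces, and may be disregarded.

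Let $d_j(v)$ be the minor obtained by deleting row $j$ from the $5\times4$ matrix with rows $(1,t_l,v_l,t_lv_l)$. Define $\tilde d_j(v)$ in the same way with $y_l$ in place of $t_l$. None of these polynomials in $v$ vanishes identically, as the choices $v_l=t_l^2$ and $v_l=y_l^2$ show.

Suppose that they are all nonzero at $v$. In $\operatorname{span}(\psi_1,\dots,\psi_5)$ the two Krylov subspaces are then the hyperplanes with normals

$$z_j=(-1)^jd_j/\alpha_j,\qquad \tilde z_j=(-1)^j\tilde d_j/\alpha_j .$$

The sum of the Ritz values of $A$ in $z^\perp$ is $\sum t_j-(Az,z)/(z,z)$. So (ii) gives $(A\tilde z,\tilde z)/(\tilde z,\tilde z)\le(Az,z)/(z,z)$. Letting $\alpha_l\to\infty$ for $l\ne i,j$, we obtain

$$|\tilde d_i\,d_j|\le|d_i\,\tilde d_j|\qquad(i<j). \tag{3.2}$$

By continuity, (3.2) holds for every $v$.

2. Take $v=(t_1+1,t_2,\dots,t_5)$. Then $d_1=0$, because two columns coincide. On the other hand $d_5\neq0$: rows 2, 3, 4 have rank three and annihilate $(0,1,-1,0)^T$, while row 1 does not. By (3.2), $\tilde d_1=0$. Hence a nontrivial relation

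$$c_0+c_1y_j+c_2t_j+c_3t_jy_j=0 \tag{3.3}$$

holds for $j=2,\dots,5$.

Next take $v=(y_1,\dots,y_4,y_5+1)$. In the same way $\tilde d_5=0$ and $\tilde d_1\ne0$, so (3.2) gives $d_5=0$. A relation of the form (3.3) therefore holds for $j=1,\dots,4$.

If $c_0c_3=c_1c_2$, the left side of (3.3) is an affine function of $t_j$ times an affine function of $y_j$, and it vanishes for at most two indices. Each of the two relations thus expresses $y_j$ as a linear fractional function of $t_j$. The two functions agree at three points and so coincide. Hence $f$ is linear fractional on any five eigenvalues, and therefore on the whole spectrum.

3. If $f$ is not affine, then $f(x)=a+b/(x-\sigma)$ with $\sigma\notin\Sigma$. By (3.1), $\tilde z$ is proportional to $(A-\sigma)z$. Apply (3.2) to the five largest eigenvalues, with $i=1$, $j=2$ and all minors nonzero. It gives $|\lambda_1-\sigma|\le|\lambda_2-\sigma|$, which is the condition in (iii). ∎

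### 3.2. The size of the loss

The loss caused by a convex transformation is not confined to a few steps.

**THEOREM 6.** *Let $f$ be continuous and strictly increasing on $[a,b]$, and suppose that $f^{-1}$ is not a rational function. For every $n\ge2$ and $\varepsilon>0$ there are a symmetric matrix $A$ of order $2n+1$, with simple eigenvalues in $[a,b]$, and a system $U_0$ of two vectors such that*

$$\phi_1\in\mathcal K_2(A,U_0),\qquad \cos\theta\big(\phi_1,\mathcal K_n(f(A),U_0)\big)<\varepsilon .$$

*Proof.* The $2n$ functions $f(x)^j$ and $xf(x)^j$, $0\le j<n$, are linearly independent on $[a,b)$, since a relation among them would make $f^{-1}$ rational. Choose $\lambda_2>\dots>\lambda_{2n+1}$ in $[a,b)$ at which their matrix of values is nonsingular. Put $\lambda_1=b$ and $A=\operatorname{diag}(\lambda_j)$, and let $U_0=(x_1,x_2)$ with

$$x_1=\sum_{j\ge2}\phi_j,\qquad x_2=Ax_1+\delta\phi_1 .$$

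For $\delta\ne0$ we have $\phi_1\in\mathcal K_2(A,U_0)$. For $\delta=0$ the $2n$ generators of $\mathcal K_n(f(A),U_0)$ form a basis of $\phi_1^\perp$. By continuity, the cosine tends to zero with $\delta$. ∎

*Remarks.*

1. The theorem applies to $e^x$, and to $x^2$ on $[0,1]$. Both subspaces in the construction have full dimension, so the first angle stays small and the second stays near $\pi/2$ for all nearby initial systems.

2. There is no conflict with [11, Theorem 5]. That bound uses only vectors $p(A)\hat x_1$ for a single $\hat x_1$ in the initial block, and such vectors are covered by Corollary 1. The block method can gain much more by cancellation between different initial vectors. This is the gain that a nonlinear change of the spectrum can destroy.

## 4. Numerical examples

### 4.1. The Lanczos method

Let $A=\operatorname{diag}(3,2,1,0)$, $x_0=(1,1,1,1)^T$, $w=1$ and $n=2$. The entries of Table 1 come from $2\times2$ eigenvalue problems and have been rounded. The last function takes the values $27,-9,3,-1$ on the spectrum. It is admissible, although it is neither monotone nor linear fractional.

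TABLE 1

| $f(x)$ | $\rho_1(A,\tilde E_2)$ | $\rho_2(A,\tilde E_2)$ | $\sin^2\theta(\phi_1,\tilde E_2)$ | $\sin^2\theta(\phi_2,\tilde E_2)$ |
|---|---|---|---|---|
| $x$ | 2.618 | 0.382 | 0.300 | 0.700 |
| $x^2$ | 2.844 | 0.646 | 0.133 | 0.745 |
| $-(-3)^x$ | 2.890 | 1.176 | 0.078 | 0.478 |

For $f(x)=x^2$, the approximations $f^{-1}(\beta_i^{(2)})$ are $2.876$ and $0.966$. The squared sine of the angle between $\phi_1$ and the first Ritz vector falls from $0.315$ to $0.136$. The angle between $\phi_2$ and the subspace *increases*, although the constant $K_2$ in Saad's bound for it falls from $3$ to $9/5$. The sum (2.3) with $k=2$ decreases, as it must.

### 4.2. The block-Lanczos method

Let $A=\operatorname{diag}(4,3,2,1,0)$, $x_1=(0,1,1,1,1)^T$ and $x_2=(\delta,3,2,1,0)^T$ with $\delta\neq0$. Then $\mathcal K_2(A,U_0)$ contains $\phi_1$. The subspace $\mathcal K_2(A^2,U_0)$ is the hyperplane with normal $(1,-3\delta,\tfrac{19}2\delta,-11\delta,\tfrac92\delta)^T$, so

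$$\sin^2\theta\big(\phi_1,\mathcal K_2(A^2,U_0)\big)=\frac1{1+240.5\,\delta^2}.$$

For $\delta=0.01$ this is $0.977$, even though squaring has raised $\gamma_1$ from $3$ to $7$.

## 5. Conclusion

For a single initial vector, the improvement which a convex transformation makes in the classical bounds also takes place in the method itself. It holds at every step, for each of the leading eigenvalues, and for the dominant invariant subspaces, though not for each eigenvector separately. For blocks the bounds improve in the same way, but the method need not, and under the hypotheses of Theorem 5 shifted inversion is the only nonaffine transformation that is always safe.

These comparisons count steps of the unrestarted process in exact arithmetic. They do not account for the cost of applying $f(A)$. We have not determined whether Theorem 3 holds for each principal angle when $k>1$, or whether Theorem 1 holds in distribution for a random initial block.
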